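# SPARE: One Spare Server Makes Tail-Optimal Scheduling Possible in the M/G/n

Claude

*Autonomous unpublished manuscript*

## Abstract

Wierman and Zwart proved that in a single-server queue, no work-conserving, nonanticipative, nonlearning policy has an optimal response time tail for both light-tailed and heavy-tailed job sizes. We show that in the preemptive M/G/$n$ queue, one spare server removes this conflict. Our policy, SPARE, uses neither job sizes nor their distribution nor the load. At every load $\rho<\frac{n-1}{n}$, it is strongly tail optimal for regularly varying (index $\alpha>1$), lognormal and heavy-tailed Weibull sizes, and it has the optimal decay rate for every light-tailed size distribution. At these loads its tail is also within a constant factor of optimal for bounded sizes, and for phase-type sizes at all but at most one arrival rate.

The threshold is sharp, and we determine the exact loss beyond it. Fix $n\ge1$ and $\rho<1$. Consider the work-conserving, nonlearning policies that may know the arrival rate and the load, and that are weakly tail optimal for all regularly varying sizes. The largest fraction of the optimal light-tailed decay rate that such a policy can guarantee is exactly $\min\{1,n(1-\rho)\}$.

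## 1 Introduction

The standard advice on scheduling for tail latency comes in two incompatible halves. For light-tailed job sizes, stay close to First-Come First-Served (FCFS). For heavy-tailed job sizes, let small jobs overtake large ones, as Shortest Remaining Processing Time (SRPT) and Processor Sharing (PS) do. A designer must therefore know the far tail of the size distribution, which is the part that data reveal least well.

Wierman and Zwart [21] asked whether a single policy could serve both cases, and proved that with one server it cannot. This paper answers their question for the M/G/$n$ at every load. The answer changes at the load $\frac{n-1}{n}$, which is also the load below which the SPLIT policy of Li, Harchol-Balter and Scheller-Wolf [10] can dedicate a server to a large job.

### 1.1 Three notions of tail optimality

Let $T^\pi$ be the response time under policy $\pi$. As in [2, 10], $\pi$ is *weakly tail optimal* if
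$$\sup_{\pi'}\ \limsup_{t\to\infty}\frac{\mathbb P[T^\pi>t]}{\mathbb P[T^{\pi'}>t]}$$
is finite, and *strongly tail optimal* if it equals $1$. The competitor $\pi'$ may know the job sizes and their distribution.

The *decay rate* of a nonnegative random variable $X$ is
$$d(X):=\liminf_{t\to\infty}-\tfrac1t\log\mathbb P[X>t]=\sup\{\kappa\ge0:\mathbf E[e^{\kappa X}]<\infty\}.$$
We call $X$ *light-tailed* if $d(X)>0$. For light-tailed sizes, a policy is *decay-rate optimal* if it maximizes $d(T^\pi)$. Weak tail optimality implies decay-rate optimality.

### 1.2 Brief summary of what is possible

A policy is *nonlearning* if it carries no information from one busy period to the next (Section 3.1). Table 1 compares the known tail-optimal policies for the heavy-tailed M/G/$n$ with ours. The earlier policies need job sizes and come with no light-tailed guarantee.

**Table 1.** Guarantees in the M/G/$n$. Here $S$ is the job size.

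| Load | Policy | Tail for regularly varying sizes | Decay rate for light-tailed sizes |
|---|---|---|---|
| $\rho<\frac{n-1}{n}$ | SPLIT [10] | $\sim\mathbb P[S>t]$ | not analyzed |
| $\rho<\frac{n-1}{n}$ | SPARE [**this paper**] | $\sim\mathbb P[S>t]$ | optimal |
| $\rho\ge\frac{n-1}{n}$ | DynaSPLIT [11] | $\sim\mathbb P[S>n(1-\rho)t]$ | not analyzed |
| $\rho\ge\frac{n-1}{n}$ | Taper-SPARE [**this paper**] | $\le(1+o(1))\,\mathbb P[S>n(1-\rho)t]$ | at least $n(1-\rho)$ times optimal |

### 1.3 Intuition behind SPARE

Suppose a huge job appears in otherwise ordinary traffic, which needs $n\rho$ servers. A nonlearning scheduler cannot tell which kind of distribution produced this job.

If the distribution is heavy-tailed, the job must be served at rate at most $n(1-\rho)$. A higher rate would build a backlog that delays a huge number of other jobs. If the distribution has tail $e^{-\mu x}$, then serving huge jobs at rate $\sigma$ caps the decay rate at $\sigma\mu$, so optimality can require $\sigma=1$. The two demands are compatible exactly when $n(1-\rho)\ge1$. With one server this never holds.

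A policy must also cope with several huge jobs at once, and with a long queue of ordinary jobs. SPARE (**S**enior **P**rotected, **A**ll the **R**est by **E**arliest deadline) uses two rules.

- The oldest job always has a server.
- The other servers follow deadlines. A job's deadline is its arrival time plus roughly $k\log k$, where $k$ is the service it has received.

Because $k\log k$ is superlinear, a huge job meets its deadlines at a vanishing service rate. Huge jobs therefore cannot block the other $n-1$ servers, which is what heavy tails require. A job of size $x$ is overtaken only by jobs that arrive within about $x\log x$ of it. A long queue is therefore drained almost in FCFS order, which is what light tails require.

### 1.4 Contributions

- For $\rho<\frac{n-1}{n}$, SPARE is strongly tail optimal for a heavy-tailed class that includes regularly varying, lognormal and Weibull sizes. It is also decay-rate optimal for all light-tailed sizes, and weakly tail optimal for the light-tailed sizes specified in Theorem 4.2(c). (Section 4)
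- Given the load, a variant of SPARE is weakly tail optimal for regularly varying sizes at any $\rho<1$. It attains at least the fraction $\min\{1,n(1-\rho)\}$ of the optimal light-tailed decay rate. (Section 5)
- No work-conserving nonlearning policy that is weakly tail optimal for regularly varying sizes guarantees a larger fraction, even if it knows the job sizes, arrival rate and load. (Section 6)

## 2 Prior Work

### 2.1 Scheduling for both kinds of tails

With one server, FCFS has the optimal light-tailed decay rate [19], while SRPT and related policies are weakly tail optimal for regularly varying sizes [2, 14]. Wierman and Zwart [21] proved that no work-conserving, nonanticipative, nonlearning policy does both. Section 6 builds on their idea of exponentially tilting a heavy-tailed distribution.

The closest positive result is due to Nair, Wierman and Zwart [13]. They tune limited processor sharing to the load of a single server. The result is better than the worst case for both kinds of tails, and optimal on subclasses. Our results with $n=1$ identify the best possible guarantee when the load is known and weak optimality is required for all regularly varying sizes. Other approaches use the size distribution [18] or estimate a parameter online [9].

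### 2.2 Tail behavior and tail optimality with many servers

Spare servers are known to lighten the FCFS delay tail [3, 17], but not enough to make FCFS optimal. For regularly varying sizes of index $\alpha$ and $n-2<n\rho<n-1$, the FCFS delay has tail index $2(\alpha-1)$ [3]. This is worse than $\alpha$ whenever $\alpha<2$. Light-tailed multi-server FCFS is analyzed in [16].

For known regularly varying sizes, SPLIT [10] is strongly tail optimal when $\rho<\frac{n-1}{n}$, and DynaSPLIT [11] treats higher loads. For light-tailed sizes, Boost is strongly tail optimal with one server [23] and in heavy traffic with several [22]. Each of these policies is designed for one kind of tail.

### 2.3 Ideas that we reuse

The dedicated server comes from SPLIT [10], which gives it to the largest job. The vanishing capacity margin in Section 5 comes from DynaSPLIT [11]. Shifting arrival times by a function of size or attained service is the idea behind Boost [6, 23].

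Our proofs adapt Graham's list-scheduling argument [4], the comparison with a single server in [5], the window extension used for multiprocessor deadline scheduling [1], and truncated Chernoff bounds [12].

## 3 Problem Setting and Notation

### 3.1 Problem Setting

**System model.** Jobs arrive as a Poisson process of rate $\lambda$ and have i.i.d. sizes $S>0$ with tail $\bar F$. Put
$$r:=\lambda\mathbf E[S],\qquad \rho:=r/n<1,\qquad \sigma_*:=\min\{1,n-r\}=\min\{1,n(1-\rho)\}.$$
Service is preempt-resume. As in [11], each job is served at a rate in $[0,1]$, and the rates sum to at most $n$. SPARE itself uses only the rates $0$ and $1$.

**Policies.** Let $N$ be the number of jobs present. A policy is *work-conserving* if the rates always sum to $\min\{N,n\}$. A *busy period* lasts from an arrival to an empty system until the system is next empty.

A policy is *nonlearning* if its schedule during the first $u$ time units of a busy period is a fixed function of a fresh random seed and of the relative arrival times and sizes seen in those $u$ units. In particular, it is nonanticipative.

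**Response time.** We define $\mathbb P[T>t]$ as the long-run fraction of jobs with response time above $t$, using the lower limit if needed. Under a work-conserving nonlearning policy, busy periods are i.i.d. with finite mean (Lemma 3.2). Hence
$$\mathbb P[T>t]=\frac{\mathbf E[\text{number of jobs in a busy period with response time}>t]}{\mathbf E[\text{number of jobs in a busy period}]},\tag{1}$$
and the denominator is finite.

For such a policy, $T$ is also the response time of a *tagged job* added at time $0$ to the stationary system. We write $A(I)$ for the total size of the untagged jobs arriving in the interval $I$. The letter $K$ denotes finite constants that may change from line to line.

**Light-tailed job sizes.** Define
$$\mu:=d(S)\in(0,\infty],\qquad \psi(\theta):=\lambda(\mathbf E[e^{\theta S}]-1),\qquad \gamma:=\sup\{\kappa\ge0:\psi(\kappa/n)\le\kappa\}.$$
Then $0<\gamma<\infty$, and strict convexity gives $\psi(\kappa/n)<\kappa$ for $0<\kappa<\gamma$. If $\gamma/n<\mu$, then $\psi(\gamma/n)=\gamma$.

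**Heavy-tailed job sizes.** "Regularly varying" always means that $\bar F(kt)/\bar F(t)\to k^{-\alpha}$ for all $k>0$, with $\alpha>1$. We work with a larger class.

**Definition 3.1.** An absolutely continuous function $R:\mathbb R\to(0,\infty)$ is *admissible* if it is constant on $(-\infty,t_0]$ for some $t_0>0$, and
$$\alpha_0\le tR'(t)\le\beta R(t)\quad\text{for almost all }t>t_0,$$
where the constants satisfy $0<\beta<1$ and $(1-\beta)\alpha_0>1$.

Lognormal tails, and Weibull tails of shape less than $1$, satisfy $\bar F\sim e^{-R}$ with $R$ admissible: take $R=-\log\bar F$ for large $t$. By Karamata's representation, so do regularly varying tails, with $\beta$ as small as we like.

The upper bound on $R'$ shows that $R(t)/t$ is nonincreasing for $t>0$, and that $R(t)/t^\beta$ is nonincreasing for $t\ge t_0$. Hence $R$ is Lipschitz, $R'(t)\to0$, and
$$R(t)-R(t-u)\le\beta R(u)\qquad(0\le u\le t/2).\tag{2}$$
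The lower bound on $R'$ gives, for $t\ge0$,
$$1+t\le Ke^{R(t)/\alpha_0},\qquad \int_t^\infty e^{-R(u)}\,du\le K(1+t)e^{-R(t)}.\tag{3}$$
If $\bar F\le Ke^{-R}$, then $\mathbb P[R(S)>v]\le Ke^{-v}$. Since $\beta+1/\alpha_0<1$, there is then a $\delta\in(0,1)$ with
$$\mathbf E[S^{1+\delta}e^{\beta R(S)}]<\infty,\qquad \mathbf E[e^{\beta R(S)};S>y]\le Ky^{-(1-\beta)\alpha_0}.\tag{4}$$

### 3.2 Preliminaries

**Lower bound 1: Job size.** Every policy has $\mathbb P[T>t]\ge\bar F(t)$.

**Lower bound 2: Super server.** If $S$ is light-tailed and $\gamma<\mu$, there is a $c>0$ such that every policy has $\mathbb P[T>t]\ge ce^{-\gamma t}$ for all $t\ge 0$.

To see this, feed the same arrivals, with sizes $S/n$, to one unit-speed server. This queue satisfies Cramér's condition with exponent $\gamma$. By Iglehart [7], its workload exceeds $t$ during a given busy period with probability at least a positive constant times $e^{-\gamma t}$. Suppose this happens at time $\tau$, in a busy period that began at $a$. The jobs arriving in $[a,\tau]$ then have total size above $n(\tau-a+t)$. Under any $n$-server policy, one of them is still present at $\tau+t$. Different busy periods yield different jobs, which proves the bound.

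Together, the two bounds show that for light-tailed sizes every policy has
$$d(T)\le d^*:=\min\{\gamma,\mu\}.\tag{5}$$

**A workload bound.** For a positive integer $b$, let $W_{\le b}$ and $W_{>b}$ be the remaining work of the jobs with original size at most $b$ and above $b$. Let $W$ be their sum. The following lemma is proved in Appendix A.

**Lemma 3.2.** *Consider a work-conserving nonlearning policy and weights $w\ge1/n$, $v\ge1$. Put*
$$\Psi:=wW_{\le b}+vW_{>b},\qquad \hat S:=wS\mathbf 1\{S\le b\}+vS\mathbf 1\{S>b\}.$$

*(a) If $\mathbf E[S^p]<\infty$ with $p\ge1$, the busy period has a finite $p$-th moment.*

*(b) If $\lambda\mathbf E[\hat S]<1$, then in steady state $\Psi\le_{st}wnb+Q$. Here $Q$ is the stationary workload of a unit-speed M/G/1 queue with arrival rate $\lambda$ and sizes $\hat S$.*

*(c) If $\kappa>0$, $\psi(\kappa w)<\kappa$ and $\kappa v<\mu$, then $\mathbf E[e^{\kappa\Psi}]<\infty$ for all large $b$.*

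## 4 SPARE

### 4.1 Policy Definition

Let $f(x):=x\log(1+x)$. Divide each job into consecutive unit-length *pieces* $k=0,1,2,\dots$, of which the last may be shorter. If the job arrives at time $a$, then piece $k$ has *deadline* $a+f(k)$.

The *current deadline* of a job is that of its first unfinished piece. It depends only on the job's arrival time and attained service. The *senior* job is the job in the system that arrived first.

**Definition 4.1 (SPARE).** One server serves the senior job. The other $n-1$ servers serve the remaining jobs with the earliest current deadlines, with ties broken by arrival order.

We prove our lemmas for a slightly larger family, which Section 5 needs. In SPARE with *reservation* $\varphi$, a senior job that has spent time $u$ in the system first receives rate $\varphi(u)\in[0,1]$. The remaining capacity is handed out in order of current deadline, raising each job's rate to at most $1$. The senior job takes part in this second step too. SPARE is the case $\varphi\equiv1$.

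All these policies are work-conserving and nonlearning. They also have the following property, because $n-\varphi\ge n-1$.

**Priority property.** Let $J$ be the set of jobs whose current deadline is less than (or at most) a given number. If $|J|<n$, every job in $J$ is served at rate $1$. If $|J|\ge n$, all $n$ units of capacity go to $J$ and the senior job, and $J$ receives at least $n-\varphi$.

### 4.2 Main Theorem and Proof Outline

**Theorem 4.2.** *Suppose $\rho<\frac{n-1}{n}$, and let $T$ be the response time under SPARE.*

*(a) If $\bar F(t)\le(1+o(1))e^{-R(t)}$ with $R$ admissible, then $\mathbb P[T>t]\le(1+o(1))e^{-R(t)}$. In particular, if $\bar F\sim e^{-R}$, then $\mathbb P[T>t]\sim\mathbb P[S>t]$ and SPARE is strongly tail optimal.*

*(b) If $S$ is light-tailed, then $d(T)=d^*$, so SPARE is decay-rate optimal.*

*(c) If $S$ is light-tailed, SPARE is weakly tail optimal in each of these cases:*

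- *(c1) $\gamma<\mu$;*
- *(c2) $\gamma>\mu$, and $\bar F(t)=\Theta(t^ke^{-\mu t})$ for some real $k$.*

*Parts (b) and (c1) hold for every $n\ge1$ and every $\rho<1$.*

Bounded sizes fall under (c1). A phase-type distribution falls under (c1) or (c2) unless $\gamma=\mu$. For $n\ge2$, that equality forces $\psi(\mu/n)=\mu$, which holds for only one value of $\lambda$.

*Proof.* We assemble the lemmas proved below. For (a), split on the size of the tagged job at
$$y:=t/\log^2t.$$

*Case 1: Small jobs.* Lemma 4.5 with $\Delta=n-1-r>0$ gives $\mathbb P[T>t,\,S\le y]=o(e^{-R(t)})$.

*Case 2: Large jobs.* Lemma 4.6 with $\sigma=1$ gives $\mathbb P[T>t,\,S>y]\le(1+o(1))e^{-R(t)}$.

Adding the two cases and using Lower bound 1 proves (a). Part (b) follows from Lemma 4.4 with $\sigma=1$, together with (5).

In case (c1), Lemma B.1 gives $\mathbb P[T>t]\le Ke^{-\gamma t}$, which matches Lower bound 2. In case (c2), Lemma C.1 gives $\mathbb P[T>t]\le K\bar F(t)$, which matches Lower bound 1. ∎

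### 4.3 Proof of the bound on the time to become senior

Call a job *old* if it is present when the tagged job arrives. Let $V\ge0$ be the time by which all old jobs have left. In this subsection and in Section 4.5 we assume
$$\varphi(u)\ge\sigma\quad\text{for all }u\ge u_0,\tag{6}$$
where $\sigma\in(0,1]$ and $u_0\ge0$. For SPARE, take $\sigma=1$ and $u_0=0$.

**Lemma 4.3.** *Assume (6). Let $W_{\le b}$ and $W_{>b}$ be the work found by the tagged job, and let $N_b$ be the number of arrivals in $(0,f(b)]$. Then*
$$V\le\bar V:=\frac{W_{\le b}}n+\frac{W_{>b}}\sigma+b(N_b+2)+u_0,\qquad T\le\bar V+\frac S\sigma.$$
*The pair $(W_{\le b},W_{>b})$, the count $N_b$ and the tagged size $S$ are independent.*

*Proof.* Call an old job *short* if its size is at most $b$, and *long* otherwise. Every piece of a short old job has deadline less than $f(b)$. Among the jobs that are not old, at most $N_b+1$ have pieces with such deadlines, and each has at most $b$ of them. Call those pieces *extra*.

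Define a potential as $1/\sigma$ times the remaining work of long old jobs, plus $1/n$ times the remaining work of short old jobs and extra pieces. Extra pieces are counted even before they arrive. The potential never increases, and it starts at no more than $W_{\le b}/n+W_{>b}/\sigma+b(N_b+1)$. At each time in $[u_0,V)$, one of three cases holds.

1. No short old job remains. The senior job is then a long old job served at rate at least $\sigma$. The potential falls at rate at least $1$.
2. Some short old job is served at rate less than $1$. By the priority property, all $n$ units of capacity go to old jobs and extra pieces. The potential again falls at rate at least $1$.
3. Short old jobs remain, and all are served at rate $1$. The last of them to leave is in service at all such times, so these times total at most $b$.

Hence $V\le\bar V$. From time $\bar V\ge u_0$ on, the tagged job is senior and is served at rate at least $\sigma$ until it leaves. Independence follows from the Poisson arrivals. ∎

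**Lemma 4.4.** *Assume (6). If $S$ is light-tailed, then $d(T)\ge\min\{\gamma,\sigma\mu\}$.*

*Proof.* Let $0<\kappa<\min\{\gamma,\sigma\mu\}$. Apply Lemma 3.2(c) with $w=1/n$ and $v=1/\sigma$. Since $N_b$ is Poisson, $\mathbf E[e^{\kappa\bar V}]<\infty$ for large $b$. Also $\mathbf E[e^{\kappa S/\sigma}]<\infty$. By Lemma 4.3, $\mathbf E[e^{\kappa T}]<\infty$. ∎

### 4.4 Proof of the bound for small jobs

A small job can be very late only if too much work falls due in some long window. No single job can supply that work, because its deadlines spread out superlinearly.

**Lemma 4.5.** *Suppose $\bar F\le Ke^{-R}$ with $R$ admissible. Let $\Delta=\Delta(t)\in(0,n-r]$ satisfy $\Delta\cdot(\log t)^{1-\beta}\to\infty$. Let $\mathcal E_t$ be the event that the reserved rate is at most $n-r-\Delta$ from the start of the tagged job's busy period until time $t$. Then, with $y=t/\log^2t$,*
$$\mathbb P[T>t,\ S\le y,\ \mathcal E_t]=o(e^{-R(t)}).$$

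*Proof.* Let $t$ be large and put $\varepsilon:=\Delta/(4n)$. Then $e^{1/\varepsilon}=t^{o(1)}$, so
$$ne^{1/\varepsilon}+y+n=o(\Delta t).\tag{7}$$

*Step 1: One job falls due slowly.* Since $f$ is convex and $f(0)=0$, we have $f(k')-f(k)\ge f(k'-k)$ for $k'\ge k$. So one job has at most $g(\ell):=f^{-1}(\ell)+1$ work with deadlines in an interval of length $\ell$. We have $g(\ell)\sim\ell/\log\ell$. Moreover,
$$g(\ell)\le\varepsilon\ell+e^{1/\varepsilon},\tag{8}$$
because $x\le\varepsilon f(x)$ whenever $1+x\ge e^{1/\varepsilon}$.

*Step 2: A long congested window.* Work on the event in the lemma. A job is *overdue* at time $s$ if it is present and its current deadline is at most $s$. A time is *congested* if at least $n$ jobs are overdue. Let $s_B\le0$ be the start of the tagged job's busy period.

By the priority property, overdue jobs receive total rate at least $r+\Delta$ at congested times in $[s_B,t]$. At uncongested times, each overdue job is served at rate $1$.

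Let $I(s)$ be the amount of uncongested time in $[s,t]$. Since $f(y)\le t/2$, the tagged job is overdue throughout $[t/2,t]$. Thus $I(t/2)\le y\le\varepsilon t/2$. Let $s_0$ be the smallest $s\in[s_B,t/2]$ with $I(s)\le\varepsilon(t-s)$, and put $\ell:=t-s_0\ge t/2$. By minimality,
$$I(s)-I(s_0)>\varepsilon(s_0-s)\qquad(s_B\le s<s_0).\tag{9}$$
The service given to overdue jobs during $[s_0,t]$ is at least
$$(r+\Delta)(1-\varepsilon)\ell\ge(r+3\Delta/4)\ell.\tag{10}$$

*Step 3: Little work is carried into the window.* Call work *carried in* if it is unfinished at $s_0$ and has deadline less than $s_0$. If $s_0=s_B$, there is none. Otherwise, the jobs with carried-in work are all overdue on some interval just before $s_0$. By (9) that interval contains uncongested times, so there are fewer than $n$ such jobs.

Take one of them, and let $[s,s_0]$ be the longest interval ending at $s_0$ on which it is overdue. At time $s$, it has no unfinished work with deadline less than $s$. By (9), it receives at least $\varepsilon(s_0-s)$ service during the interval, all on pieces with deadlines in $[s,s_0)$. By (8), it carries in at most $g(s_0-s)-\varepsilon(s_0-s)\le e^{1/\varepsilon}$.

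Let $H_m$ be the total work of untagged jobs with deadlines in $[t-m,t]$. The service counted in (10) is at most $ne^{1/\varepsilon}+y+H_{\lceil\ell\rceil}$. By (7),
$$H_m\ge(r+\Delta/2)m\quad\text{for some integer }m\ge t/2.\tag{11}$$

*Step 4: Concentration.* Fix $m\ge t/2$, and put $z:=g(m)$ and $\theta:=\beta R(z)/z$. Let $\xi(a,x)$ be the contribution to $H_m$ of a job of size $x$ arriving at time $a$. Then
$$\xi(a,x)\le\min\{x,z\},\qquad \int_{\mathbb R}\xi(a,x)\,da=mx.$$
Since $R(x)/x$ is nonincreasing, $\theta\xi(a,x)\le\beta R(x)$. Use Campbell's formula, the inequality $e^v-1\le v+v^{1+\delta}e^v$ for $v\ge0$, and (4):
$$\log\mathbf E[e^{\theta H_m}]=\lambda\int_{\mathbb R}\mathbf E[e^{\theta\xi(a,S)}-1]\,da\le\theta m\,(r+K\theta^\delta).$$
Since $\theta\le Kz^{\beta-1}$, we have $K\theta^\delta\le\Delta/4$ for large $t$. Markov's inequality then gives
$$\mathbb P[H_m\ge(r+\Delta/2)m]\le e^{-\theta m\Delta/4}.$$

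Since $R(x)/x^\beta$ is nonincreasing, $\theta m\ge\beta R(m)(m/z)^{1-\beta}$. Because $m/z\sim\log m$, the assumption on $\Delta$ yields $\theta m\Delta/4\ge5R(m)$ for all $m\ge t/2$, once $t$ is large. Hence (11) has probability at most
$$\sum_{m\ge t/2}e^{-5R(m)}\le Ke^{-4R(t/2)}\le Ke^{-2R(t)}.\qquad∎$$

### 4.5 Proof of the bound for large jobs

We use the following classical fact. Suppose the size distribution $G$ of a stable M/G/1 queue has mean $m_G$ and satisfies
$$\int_0^t\bar G(t-u)\bar G(u)\,du\sim2m_G\bar G(t).\tag{12}$$
Then the integrated tail of $G$ is subexponential [8]. Consequently, the tail of the stationary workload is asymptotic to a constant times $\int_t^\infty\bar G(u)\,du$ [15]. Condition (12) is invariant under rescaling.

**Lemma 4.6.** *Assume (6), and suppose $\bar F(t)\le(1+o(1))e^{-R(t)}$ with $R$ admissible. Then, with $y=t/\log^2t$,*
$$\mathbb P[T>t,\ S>y]\le(1+o(1))e^{-R(\sigma t)}.$$

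*Proof.* Apply Lemma 3.2(b) with $w=1/n$, $v=1/\sigma$, and $b$ so large that $\lambda\mathbf E[\hat S]<1$. Dominate $\sigma\hat S$ by a variable with tail
$$\bar G(x):=\max\big\{\mathbb P[\sigma\hat S>x],\ \min\{\varepsilon,2e^{-R(x)}\}\big\}.$$
For small $\varepsilon>0$, the correspondingly enlarged M/G/1 queue is still stable. Also $\bar G(x)=2e^{-R(x)}$ for large $x$.

By (2), $\bar G(t-u)\bar G(u)/\bar G(t)\le Ke^{-(1-\beta)R(u)}$ for $u\le t/2$, and this bound is integrable by (3). So (12) holds by symmetry and dominated convergence. With (3), we get $\mathbb P[\sigma Q>x]\le K(1+x)e^{-R(x)}$.

Put $X:=\sigma\bar V$. It is stochastically at most $\sigma Q$ plus an independent variable with all exponential moments. Since $R$ is Lipschitz,
$$\mathbb P[X>x]\le K(1+x)e^{-R(x)}\le Ke^{-(1-1/\alpha_0)R(x)}.\tag{13}$$
In particular, $\mathbf E[e^{\beta R(X)}]<\infty$.

By Lemma 4.3, $T>t$ implies $S+X>u:=\sigma t$, and $S$ is independent of $X$. First,
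$$\mathbb P[S+X>u,\ S>u/2]=\mathbf E\big[\bar F(u-\min\{X,u/2\})\big]\le(1+o(1))e^{-R(u)}.$$
This is dominated convergence: $\exp\big(R(u)-R(u-\min\{X,u/2\})\big)$ tends to $1$, and is at most $e^{\beta R(X)}$ by (2). Second, (13), (2) and (4) give
$$\mathbb P[S+X>u,\ y<S\le u/2]\le Kue^{-R(u)}\,\mathbf E[e^{\beta R(S)};S>y]\le Ku\,y^{-(1-\beta)\alpha_0}e^{-R(u)}.$$
The last expression is $o(e^{-R(u)})$, because $(1-\beta)\alpha_0>1$. ∎

## 5 Taper-SPARE($\sigma$): a guarantee under all loads

When $\rho\ge\frac{n-1}{n}$, reserving a whole server leaves the other jobs no margin. We reserve slightly less than the spare capacity instead. As in [11], the margin vanishes for huge jobs. Ours depends on time in the system, so job sizes are still not needed.

**Definition 5.1.** For $\sigma\in(0,1]$, Taper-SPARE($\sigma$) is SPARE with reservation
$$\varphi(u)=\sigma\Big(1-\frac1{\sqrt{\log(e+u)}}\Big).$$

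**Theorem 5.2.** *Let $n\ge1$, $\rho<1$ and $0<\sigma\le\sigma_*$. Under Taper-SPARE($\sigma$):*

*(a) If $S$ is regularly varying, then $\mathbb P[T>t]\le(1+o(1))\mathbb P[S>\sigma t]$. Hence the policy is weakly tail optimal, and it is strongly tail optimal if $\sigma=1$.*

*(b) If $S$ is light-tailed, then $d(T)\ge\min\{\gamma,\sigma\mu\}\ge\sigma d^*$.*

*Proof.* Condition (6) holds with any $\sigma'\in(0,\sigma)$ in place of $\sigma$. Part (b) follows from Lemma 4.4 by letting $\sigma'\uparrow\sigma$. For (a), choose an admissible $R$ with $\bar F\sim e^{-R}$ and $\beta<1/2$.

**Small jobs.** Fix $p\in(1,\alpha)$, and choose $k>1$ with $k(p-1)>\alpha$. Put $\Delta:=\sigma/\sqrt{\log(e+t^k)}$, which satisfies the assumptions of Lemma 4.5. For $u\le t^k$, we have $\varphi(u)\le\sigma-\Delta\le n-r-\Delta$.

So $\mathcal E_t$ can fail only if the tagged job finds a busy period that has already lasted more than $t^k-t$. Let $B$ be the length of a busy period. By Lemma 3.2(a), this has probability at most
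$$\lambda\,\mathbf E[(B-t^k+t)^+]=O(t^{-k(p-1)})=o(\bar F(t)).$$
Lemma 4.5 now gives $\mathbb P[T>t,\,S\le y]=o(\bar F(t))$.

**Large jobs.** Lemma 4.6 gives $\mathbb P[T>t,\,S>y]\le(1+o(1))\bar F(\sigma't)$.

**Combining.** We obtain $\limsup_{t\to\infty}\mathbb P[T>t]/\bar F(\sigma t)\le(\sigma/\sigma')^\alpha$. Let $\sigma'\uparrow\sigma$. The optimality claims follow from Lower bound 1. ∎

In particular, Taper-SPARE(1) covers the boundary load $\rho=\frac{n-1}{n}$.

## 6 The fraction $n(1-\rho)$ cannot be improved

**Theorem 6.1.** *Let $n\ge1$ and $\frac{n-1}{n}<\rho<1$. Fix an arrival rate $\lambda$, a regularly varying distribution $F$ that gives load $\rho$, and a number $c_0>n(1-\rho)$. There is a distribution $G$, with the same mean as $F$ and an asymptotically exponential tail, for which the following holds. If a work-conserving nonlearning policy satisfies*
$$\mathbb P_F[T>t]=o(t\bar F(t)),\tag{14}$$
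*then under $G$, with the same $\lambda$, it has $d(T)\le c_0\,d^*$.*

By Theorem 5.2(a), weak tail optimality under $F$ requires $\mathbb P_F[T>t]=O(\bar F(t))$. So (14) is a much weaker demand. The policy may use job sizes, and may be designed with both $F$ and $G$ in mind.

*Proof.* Here $\sigma_*=n-r<1$. Choose $\varepsilon\in(0,1)$ so small that $c:=\sigma_*+3\varepsilon<1$ and $(c+4n\varepsilon)/(1-\varepsilon)\le c_0$. Consider a busy period whose first job arrives at time $0$ and has size $S_0$. Put $J_t:=(ct,(1+\varepsilon)ct]$. By regular variation, $\mathbb P_F[S_0\in J_t]=\Theta(\bar F(t))$.

*Step 1: Under $F$, a huge first job must be served slowly.* We claim that
$$\mathbb P_F[\text{the first job leaves by time }t\mid S_0\in J_t]\to0.\tag{15}$$

Choose $b$ with $\lambda\mathbf E_F[S;S\le b]>r-\varepsilon$. Let $\mathcal L_t$ be the event that, for every $u\le t$, the arrivals of size at most $b$ in $(0,u]$ bring at least $ru-\varepsilon t$ work. This event is independent of $S_0$, and its probability tends to $1$ by the strong law of large numbers.

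Suppose $\mathcal L_t$ holds and $S_0\in J_t$. The work that has arrived by any time $u\le t$ exceeds $ct+ru-\varepsilon t>nu$, so the busy period lasts beyond $t$.

Suppose also that the first job leaves by $t$. The other jobs have then received at most $(n-c)t$ service by time $t$. So the jobs of size at most $b$ still hold at least
$$(r-\varepsilon)t-(n-c)t=2\varepsilon t$$
work. At least $\varepsilon t$ of this work remains at time $t+\varepsilon t/n$. Hence at least $\varepsilon t/b$ jobs of this busy period have response time above $\varepsilon t/n$. By (1),
$$\mathbb P_F[T>\varepsilon t/n]\ge K^{-1}\,t\bar F(t)\ \mathbb P_F[\mathcal L_t,\ \text{the first job leaves by }t\mid S_0\in J_t].$$
The left side is $o(t\bar F(t))$ by (14). This proves (15).

*Step 2: A nearby light-tailed distribution.* Let $m:=\mathbf E_F[S]$. For small $\mu>0$, define
$$Z:=\mathbf E_F[e^{-\mu S}],\qquad m_\mu:=\frac{\mathbf E_F[Se^{-\mu S}]}{Z},\qquad \eta:=\frac{m-m_\mu}{1/\mu-m_\mu},\qquad h:=\frac{1-\eta}{Z},$$
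$$G(dx):=h\,e^{-\mu x}F(dx)+\eta\,\mu e^{-\mu x}\,dx.$$
As $\mu\downarrow0$, we have $m_\mu<m$, $m_\mu\to m$ and $Z=1-\mu m+o(\mu)$. Thus $0<\eta=o(\mu)$ and $h=1+\mu m+o(\mu)$.

The measure $G$ is a probability distribution with mean $(1-\eta)m_\mu+\eta/\mu=m$. Its tail is asymptotic to $\eta e^{-\mu t}$, so its decay rate is $\mu$. For $\kappa=(1-\varepsilon)\mu$,
$$\psi_G(\kappa/n)=\lambda\Big(h\,\mathbf E_F[e^{-(\mu-\kappa/n)S}]+\frac{\eta}{1-(1-\varepsilon)/n}-1\Big)=\rho\kappa+o(\mu).$$
Fix $\mu$ so small that this is less than $\kappa$ and that $\log h\ge(1-\varepsilon)\mu m$. Then $d^*\ge(1-\varepsilon)\mu$ under $G$. The choice of $G$ does not depend on the policy.

*Step 3: Change of measure.* Let $\mathcal A_t$ be the event that all of the following hold:

- $S_0\in J_t$, and the first job is still present at time $t$;
- at least $(1-\varepsilon)\lambda t$ jobs arrive in $(0,t]$;
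- these jobs have total size at most $(1+\varepsilon)rt$.

By (15) and the law of large numbers, $\mathbb P_F[\mathcal A_t]=\Theta(\bar F(t))=e^{-o(t)}$.

Since the policy is nonlearning, $\mathcal A_t$ is the same set of seeds and arrival histories on $[0,t]$ under $F$ and under $G$. Apply $G(dx)\ge he^{-\mu x}F(dx)$ to each job in that history. This gives
$$\mathbb P_G[\mathcal A_t]\ge\exp\big((1-\varepsilon)^2\mu rt-(1+\varepsilon)\mu(c+r)t\big)\,\mathbb P_F[\mathcal A_t]\ge e^{-(c+4n\varepsilon)\mu t-o(t)}.$$
By (1), $\mathbb P_G[T>t]\ge K^{-1}\mathbb P_G[\mathcal A_t]$. Therefore $d(T)\le(c+4n\varepsilon)\mu\le c_0d^*$. ∎

**Corollary 6.2.** *Fix $n\ge1$, $\lambda>0$ and $\rho\in(0,1)$. Let $\Pi$ be the set of work-conserving nonlearning policies that are weakly tail optimal for every regularly varying size distribution of mean $n\rho/\lambda$. Then*
$$\max_{\pi\in\Pi}\ \inf_{S}\ \frac{d(T^\pi)}{d^*}=\min\{1,\,n(1-\rho)\},$$
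*where $S$ ranges over the light-tailed distributions of the same mean. In particular, some policy in $\Pi$ is decay-rate optimal for all these $S$ if and only if $\rho\le\frac{n-1}{n}$.*

*Proof.* By Theorem 5.2, Taper-SPARE($\sigma_*$) belongs to $\Pi$ and attains at least the fraction $\sigma_*$. No policy in $\Pi$ does better, by (5) when $\rho\le\frac{n-1}{n}$ and by Theorem 6.1 otherwise. By Theorem 4.2(b), $d^*$ is the optimal decay rate at every load. ∎

## 7 Discussion

### 7.1 Policy design

SPLIT reserves a server for the largest job, whereas SPARE reserves it for the oldest. A huge job soon becomes the oldest, so age identifies it without any size information. Age also fixes the set of jobs that can hold the reserved server ahead of the tagged job. This is why Lemma 4.3 gives a waiting bound that is independent of the tagged size, and why that one bound serves both kinds of tails.

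The deadline function has two roles in the heavy-tailed proof. Its superlinear growth limits the work that one job can make due in a window. Its nearly linear growth lets Lemma 4.5 cover all sizes up to $t^{1-o(1)}$, which is where Lemma 4.6 takes over.

### 7.2 What the scheduler needs to know

With a spare server, the scheduler needs no information about the workload. Otherwise, an upper bound $\bar\rho<1$ on the load is enough. Taper-SPARE with $\sigma=\min\{1,n(1-\bar\rho)\}$ keeps its guarantees at all smaller loads.

Such a bound is also necessary. Suppose a work-conserving nonlearning policy is weakly tail optimal for regularly varying sizes at every $\rho<1$. Letting $\rho\uparrow1$ in Theorem 6.1 shows that it guarantees no positive fraction of the optimal decay rate uniformly over loads.

## 8 Conclusion

In the M/G/$n$, whether one work-conserving nonlearning policy can be optimal for both kinds of tails depends only on the spare capacity $n(1-\rho)$. If it is at least one server, a size-blind policy is both strongly tail optimal for regularly varying sizes and decay-rate optimal for light-tailed sizes. If it is less, it equals the largest fraction of the light-tailed decay rate that can be guaranteed while staying weakly tail optimal for regularly varying sizes.

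Some questions remain. We do not claim that SPARE has the best light-tailed constant, and outside cases (c1) and (c2) we prove only decay-rate optimality for light tails. Our proofs use Poisson arrivals. Finally, the results are asymptotic, and we have not evaluated SPARE at fixed percentiles.

## Appendix A: Proof of Lemma 3.2

Start the system and the comparison M/G/1 queue empty, with the same arrivals. Both $\Psi$ and the comparison workload $Q(\cdot)$ jump by $\hat S$ at each arrival.

If $N\ge n$, then $\Psi$ falls at rate at least $n\min\{w,v\}\ge1$. If $N<n$ and $W_{>b}>0$, every job is served at rate $1$, so $\Psi$ falls at rate at least $v\ge1$. In the remaining case, $\Psi\le wnb$. Looking back to the last time at which $\Psi\le wnb$ gives
$$\Psi(s)\le wnb+Q(s)\qquad\text{for all }s\ge0.\tag{16}$$

*(a)* Take $w=1/n$, $v=1$, and $b$ so large that $\lambda\mathbf E[\hat S]<1$. When $Q(s)=0$, (16) gives $W\le n\Psi\le nb$. So the system empties during any idle period of the comparison queue that is longer than $nb$.

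The first busy period is therefore at most $\sum_{i=1}^{L}(\hat B_i+nb)$. Here the $\hat B_i$ are i.i.d. comparison busy periods, and $L$ is an independent geometric variable with success probability $e^{-\lambda nb}$. The busy period of a stable M/G/1 queue has a finite $p$-th moment when its job size does [20]. This proves (a).

*(b)* Take time averages in (16).

*(c)* For large $b$,
$$\lambda(\mathbf E[e^{\kappa\hat S}]-1)\le\psi(\kappa w)+\lambda\mathbf E[e^{\kappa vS};S>b]<\kappa.$$
This implies $\lambda\mathbf E[\hat S]<1$. By the Pollaczek–Khinchine formula, it also implies $\mathbf E[e^{\kappa Q}]<\infty$. Now apply (b). ∎

## Appendix B: SPARE is weakly tail optimal when $\gamma<\mu$

**Lemma B.1.** *If $\rho<1$, $S$ is light-tailed and $\gamma<\mu$, then SPARE has $\mathbb P[T>t]\le Ke^{-\gamma t}$.*

The fixed cutoff $b$ in Lemma 4.3 loses a little in the exponent, so we replace it with one that depends on arrival times. A job $j$ with arrival time $a_j$ and size $S_j$ is *fresh* at time $\tau$ if $a_j<\tau\le a_j+f(S_j)$. It is *stale* after that. For $\tau\le0$, define:

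- $Y(\tau)$, the total original size of the jobs that are fresh at $\tau$, whether or not they have left;
- $Y_\tau$, the total original size of the jobs that arrive in $[\tau,0)$ and are fresh at $0$;
- $\Phi(\tau):=W(\tau)+(n-1)Y(\tau)$, where $W(\tau)$ is the work just before $\tau$.

We write $\Phi$, $Y$, $W$ and $N$ for the values found by the tagged job. By Campbell's formula,
$$\log\mathbf E[e^{\kappa Y}]=\lambda\mathbf E[f(S)(e^{\kappa S}-1)]<\infty\qquad(0\le\kappa<\mu).\tag{17}$$

**Lemma B.2.** *On every sample path there is a $\tau\le0$ with $V\le\tau+\Phi(\tau)/n+Y_\tau$.*

*Proof.* For $\tau\le0$, let $C(\tau)$ be the first time from $\tau$ on at which fewer than $n$ jobs have current deadline less than $\tau$. The number of such jobs cannot increase after $\tau$, and $C(\tau)\le C(0)$. Let $Z(\tau)$ be the work remaining at $C(\tau)$ of the jobs that arrived before $\tau$.

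By the priority property, all $n$ servers work on jobs that arrived before $\tau$ throughout $[\tau,C(\tau))$. Hence
$$C(\tau)=\tau+\frac{W(\tau)-Z(\tau)}n.\tag{18}$$

Suppose first that every old job still present at $C(0)$ is fresh at $0$. Then $Z(0)\le Y(0)$. Since the senior job is served at rate $1$, we get $V\le C(0)+Z(0)\le\Phi(0)/n$. So $\tau=0$ works.

Otherwise, among the old jobs that are stale at $0$, let $j$ be the last to leave. Put $\tau:=a_j+f(S_j)<0$. Job $j$ is present at $C(\tau)$, and all its pieces have deadlines less than $\tau$. By the priority property, it is served at rate $1$ from $C(\tau)$ on.

Let $x$ be the remaining size of $j$ at $C(\tau)$. Let $\zeta$ be the work remaining at $C(\tau)$ of the jobs that arrived before $\tau$ and are fresh at $0$. After $j$ leaves, every remaining old job is fresh at $0$. Therefore
$$V\le C(\tau)+x+\zeta+Y_\tau.$$
Job $j$ and the jobs counted in $\zeta$ are all fresh at $\tau$. Thus $x+\zeta\le\min\{Z(\tau),Y(\tau)\}$, and so $x+\zeta\le\frac1nZ(\tau)+\frac{n-1}nY(\tau)$. Substituting (18) completes the proof. ∎

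**Lemma B.3.** *Let $\theta:=\gamma/n$. Under the assumptions of Lemma B.1, $\mathbb P[\Phi>x]\le Ke^{-\theta x}$ for all real $x$.*

*Proof.* *Step 1: States with fewer than $n$ jobs.* Let $M$ be the largest size of a stale job present at time $0$, or $0$ if there is none. If $M>x$, some job present has been in the system for more than $f(x)$. The mean number of such jobs is $\lambda\mathbf E[(T-f(x))^+]$. By Lemma 4.4, this is at most $Ke^{-\gamma f(x)/2}$. Since $f$ is superlinear, $M$ has all exponential moments.

When $N<n$, we have $W\le Y+(n-1)M$, so $\theta\Phi\le\gamma Y+\gamma M$. Hölder's inequality, (17) and $\gamma<\mu$ give
$$\mathbf E[e^{\theta\Phi};N<n]<\infty.\tag{19}$$

*Step 2: An occupation bound.* For $u\ge0$, put
$$X_u:=A([-u,0))+(n-1)Y_{-u}-nu.$$
This process is right-continuous and has independent increments. Let $K_0:=\exp(\lambda\mathbf E[f(S)e^{\gamma S}])<\infty$. For $0<\eta\le\theta$ and $u,v\ge0$, Campbell's formula gives
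$$\mathbf E[e^{\eta(X_{u+v}-X_u)}]\le K_0\,e^{v(\psi(\eta)-n\eta)}.\tag{20}$$

Let $\nu:=\inf\{u\ge0:X_u>x\}$. The process $e^{\theta X_u}/\mathbf E[e^{\theta X_u}]$ is a nonnegative martingale. Its denominator is at most $K_0$, because $\psi(\theta)=n\theta$. By optional stopping, $\mathbf E[e^{\theta X_\nu};\nu<\infty]\le K_0$.

Now apply the strong Markov property at $\nu$, and use (20) with $\eta=\theta/2$, for which $\psi(\eta)<n\eta$. Since $X_\nu\ge x$, we get, for all real $x$,
$$\int_0^\infty\mathbb P[X_u>x]\,du\le K\,\mathbf E[e^{\eta(X_\nu-x)};\nu<\infty]\le K\,\mathbf E[e^{\theta(X_\nu-x)};\nu<\infty]\le Ke^{-\theta x}.\tag{21}$$

*Step 3: States with at least $n$ jobs.* If $N\ge n$, let $-u$ be the last time at which an arrival raised the number of jobs from $n-1$ to $n$. Let $S'$ be that arrival's size. All servers have been busy since then, so
$$\Phi(0)\le\Phi(-u)+nS'+X_{u-}.$$
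Sum over all arrivals that find fewer than $n$ jobs, using the Mecke formula for Poisson processes. The state before an arrival, its size and the later arrivals are independent. With (21), this yields
$$\mathbb P[\Phi>x,\ N\ge n]\le\lambda K e^{-\theta x}\,\mathbf E[e^{\theta\Phi};N<n]\,\mathbf E[e^{\gamma S}].$$
This is at most $Ke^{-\theta x}$ by (19). Markov's inequality and (19) bound $\mathbb P[\Phi>x,\,N<n]$ in the same way. ∎

*Proof of Lemma B.1.* Take $\tau$ from Lemma B.2, and let $k\ge0$ be the integer with $-k-1<\tau\le-k$. Then
$$\Phi(\tau)\le\Phi(-k-1)+nA([-k-1,\tau)),\qquad Y_\tau\le A([\tau,-k))+Y_{-k}.$$
Consequently,
$$V\le\sup_{k\ge0}\Big\{-k+\frac{\Phi(-k-1)}n+A([-k-1,-k))+Y_{-k}\Big\}.$$
For each fixed $k$, the three random terms are independent, and $Y_{-k}\le Y$. Lemma B.3, (17) and a union bound give, for all real $t$,
$$\mathbb P[V>t]\le\sum_{k\ge0}Ke^{-\gamma(t+k)}\,e^{\psi(\gamma)}\,\mathbf E[e^{\gamma Y}]\le Ke^{-\gamma t}.$$
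The supremum depends only on the history before time $0$, so this bound also holds conditionally on the tagged size. Since $T\le V+S$ and $\mathbf E[e^{\gamma S}]<\infty$, the lemma follows. ∎

## Appendix C: SPARE is weakly tail optimal in case (c2)

**Lemma C.1.** *If $\rho<\frac{n-1}{n}$, $0<\mu<\gamma$ and $\bar F(t)=\Theta(t^ke^{-\mu t})$, then SPARE has $\mathbb P[T>t]\le K\bar F(t)$.*

*Proof.* Let $D:=T-S$ be the time that the tagged job spends without a server. We bound $D$ by a variable that is independent of $S$ and has decay rate above $\mu$.

The tagged job waits only before time $V\le\bar V$. While it waits, $n$ other jobs are being served. So $D\le\bar V$ and $nD\le W+A((0,\bar V])$. For any $\eta\in(0,1)$, it follows that
$$D\le\bar D:=(1-\eta)\bar V+\frac\eta n\Big(W+A\big((0,f(b)+\bar V]\big)\Big).$$
The variable $\bar D$ is independent of $S$.

Let $\kappa>0$ satisfy $\kappa\eta/n<\mu$, and put
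$$\kappa':=\kappa(1-\eta)+\psi(\kappa\eta/n),\qquad p:=\frac{\kappa'+\kappa\eta}n,\qquad q:=\kappa'+\frac{\kappa\eta}n.$$
The history up to time $f(b)$ determines $\bar V$. Conditioning on that history gives
$$\mathbf E[e^{\kappa\bar D}]=\mathbf E\big[e^{pW_{\le b}+qW_{>b}}\big]\cdot\mathbf E\big[e^{\kappa'b(N_b+2)+(\kappa\eta/n)A((0,f(b)])}\big].$$
The second factor is finite. For the first, note that $p/q\ge1/n$, and apply Lemma 3.2(c) with exponent $q$ and weights $w=p/q$, $v=1$. The first factor is finite for large $b$, provided that
$$q<\mu\qquad\text{and}\qquad\psi(p)<q.\tag{22}$$

Set $\kappa=\mu$ and let $\eta\downarrow0$. Since $\psi'(0)=r$,
$$p\to\frac\mu n,\qquad q=\mu-\mu\eta\,\frac{n-1-r}n+o(\eta).$$
The spare server gives $n-1-r>0$, and $\mu<\gamma$ gives $\psi(\mu/n)<\mu$. Moreover, $\psi$ is continuous near $\mu/n$, because $n\ge2$. So (22) holds for some small $\eta>0$. Fix that $\eta$. By continuity, (22) still holds for some $\kappa>\mu$. For this $\kappa$ and a large $b$, we have $\mathbf E[e^{\kappa\bar D}]<\infty$.

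Finally, the assumption on $\bar F$ implies $\bar F(t-u)\le Ke^{\kappa u}\bar F(t)$ for all $t,u\ge0$. Hence
$$\mathbb P[T>t]\le\mathbf E[\bar F(t-\bar D)]\le K\,\mathbf E[e^{\kappa\bar D}]\,\bar F(t).\qquad∎$$
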